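# The Price of Device Exits in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy vertical federated learning (VFL) must give up when devices leave the network permanently at random times. For every lifetime distribution, a large network with exits performs, in the minimax sense, like an ideal network that is stopped after an explicit number of rounds. Suppose that each device exits with probability $p$ per round. For smooth convex losses, this number is of order $p^{-1/3}$, and the optimal excess loss is $\Theta(p^{2/3})$. Without convexity it is only of order $\log(1/p)$, although a typical device stays for $1/p$ rounds. The optimal squared gradient norm is then $\Theta(1/\log(1/p))$. Even under the Polyak–Łojasiewicz condition with condition number $\kappa$, the optimal excess loss is $p^{\Theta(1/\kappa)}$. The lower bounds cover randomized gradient-based protocols with any amount of local training and any treatment of exited devices. The upper bounds only require caching each device's last embedding.

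## I. Introduction

In vertical federated learning (VFL), each device holds its own data features and trains its own block of a global model [2]. No other participant can compute the gradient of that block. Hence, when a device leaves, a part of the model can no longer be trained. Such exits are routine in edge/fog networks, as in the following examples:

- **Environmental monitoring** combines many inexpensive sensors. Each one is reliable, but some will fail during any long training run.
- **Cross-organization prediction** combines features from many data providers, any of which may withdraw.

Wang, Chiang, and Poor [1] formalized this setting. Their devices have random lifetimes, and their server caches the last embedding of each exited device. They compare the resulting model with that of an ideal network without exits. Their bound on the gap [1, Proposition 1] contains a factor $r^r$ in round $r$, and it does not vanish as exits become rare. Their convergence theorem [1, Theorem 1] controls only the gradients of devices that remain active.

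This leaves the underlying question open. How close to the ideal model can a network with exits come, if training is controlled in the best possible way? One might expect a loss comparable to the fraction of devices that are lost. We show that convex losses behave in this way and that nonconvex losses can be exponentially worse.

### A. Outline and Summary of Contributions

Sec. II discusses earlier work, and Sec. III gives the model. Sec. IV states the results, Sec. V evaluates them for common exit models, and Sec. VI concludes. All proofs are in the appendices. Our contributions are:

- *A logarithmic training horizon without convexity:* We construct a smooth loss on $N$ devices whose only stationary point is its global minimizer. After any one device exits early, no protocol can reduce the squared gradient norm below order $1/\log N$. For a randomly chosen exit, gradient descent matches this bound.
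- *A separation between strong convexity and the Polyak–Łojasiewicz (PL) condition:* To reach relative error $\epsilon$, an exit probability of order $(\epsilon/\kappa)^{3/2}$ suffices under strong convexity. Under the PL condition, the threshold is $\epsilon^{\Theta(\kappa)}$.
- *The optimal rate for convex losses:* We show that acceleration survives unannounced exits, and we prove a matching lower bound for every lifetime distribution.

## II. Related Work

### A. Dynamic Networks in Federated Learning

Device departures and unavailability in horizontal federated learning are analyzed in [3], [4]. There, an exit removes data, but all parameters remain trainable. For VFL, existing work treats unequal local training [5], temporary dropouts [6], and parties that quit during deployment [7]. The closest work is [1], from which we take the exit model, the caching rule, and the comparison with an ideal network. We are not aware of earlier minimax bounds for this comparison.

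### B. Lower Bounds for Smooth Optimization

Without exits, the optimal error after $r$ gradient evaluations has order $1/r^2$ for convex losses [8], $1/r$ for squared gradient norms [10], and $e^{-\Theta(r/\kappa)}$ for PL losses [11]. We borrow chains of hidden directions from [9], [10], and the geometric scaling of a chain from [11].

Those bounds vanish as $r\to\infty$, whereas ours persist however long the remaining devices train. The new ingredient is a loss that repeatedly magnifies the share of a missing device. It uses a Fourier feature map [15]. Exponential magnification also drives the lower bound of [16] for noisy optimization in hyperbolic space.

### C. Stability of Gradient Methods

Our nonconvex upper bounds use the standard perturbation recursion for gradient descent [12]. That approach is unsuitable for the convex case, because accelerated methods can be exponentially unstable [13]. We instead use a potential function at the query points, with the interpolation inequality that underlies the optimized gradient method [14].

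## III. System Model and Preliminaries

### A. Network Properties

The parties are a server, indexed by $0$, and devices $1,\dots,N$. The global model is $\Theta=(\theta_0,\dots,\theta_N)$, where party $n$ owns the block $\theta_n$. Blocks have arbitrary finite dimensions, and the initial model is $0$.

We write $F$ for the global loss, $\nabla_nF$ for its gradient in block $n$, and $F^\star=\inf F$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### B. Dynamic Network Environment

Device $n$ exits during round $\tau_n\in\{1,2,\dots\}\cup\{\infty\}$, so it completes exactly the rounds $r<\tau_n$. The server never exits. The lifetimes are independent and identically distributed, with
$$q(r)=\Pr(\tau_n\le r),\qquad q\not\equiv0 .$$
This includes Weibull lifetimes and their mixtures.

Let $P_r$ be the projection onto the blocks of the parties that complete round $r$, with $P_0=I$.

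### C. VFL Mechanics

**Definition 1 (Protocol).** At the start of round $r$, a protocol publishes a model $\Theta^r$. Each party $n$ that completes the round may then query $F$ and $\nabla_nF$ at points that differ from $\Theta^r$ only in block $n$. All answers and exits are visible to everyone, and all choices may be adaptive and randomized. The protocol finally outputs a model $\widehat\Theta$.

The total number of published and queried points, and their norms and that of $\widehat\Theta$, are at most some finite $Q$. The value of $Q$ may depend on every problem parameter except the block dimensions.

This definition allows any number of local iterations and charges nothing for communication. It also allows the protocol to overwrite exited blocks, for example by zeroing or imputing them. A *caching* protocol never changes an exited block, so it needs only that device's last embedding.

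## IV. Theoretical Results

All losses satisfy Assumption 1.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Convexity).** $F$ is convex and has a minimizer $\Theta^\star$ with $\|\Theta^\star\|\le D$.

**Assumption 3 (Bounded Initial Gap).** $F(0)-F^\star\le\Delta$.

**Assumption 4 (PL Condition [17]).** $\|\nabla F\|^2\ge(2L/\kappa)(F-F^\star)$ everywhere, where $\kappa\ge1$.

We consider three minimax errors. Each is an infimum over protocols of a supremum over losses:

- $\mathcal E_{\rm cvx}$ is the minimax value of $\mathbb E F(\widehat\Theta)-F^\star$ under Assumption 2.
- $\mathcal E_{\rm PL}$ is the minimax value of $\mathbb E F(\widehat\Theta)-F^\star$ under Assumptions 3 and 4.
- $\mathcal E_{\rm ncvx}$ is the minimax value of $\mathbb E\|\nabla F(\widehat\Theta)\|^2$ under Assumption 3. The gradient includes all blocks.

All three vanish in an ideal network, so they measure exactly the price of exits.

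We begin with gradient descent under caching:
$$\Theta^1=0,\qquad \Theta^{r+1}=\Theta^r-L^{-1}P_r\nabla F(\Theta^r).\tag{1}$$
Let $\bar\Theta^r$ denote the iterates of (1) in the ideal network.

**Lemma 1 (Ideal and Real Parameters).** *Under Assumption 3, for every $T\ge0$,*
$$\mathbb E\|\Theta^{T+1}-\bar\Theta^{T+1}\|^2\le 4^Tq(T)\Delta/L .$$

*Proof.* See Appendix A. ∎

Convexity removes the exponential factor. Write $g_r=\nabla F(\Theta^r)$, set $\Theta^1=z^1=0$, and consider the caching protocol
$$
\begin{aligned}
z^r&=z^{r-1}-\frac r{4L}P_rg_r\qquad(r\ge2),\\
\Theta^{r+1}&=(I-P_r)\Theta^r+P_r\Big[\frac r{r+2}\Big(\Theta^r-\frac{g_r}L\Big)+\frac2{r+2}z^r\Big].
\end{aligned}\tag{2}
$$
This is Nesterov's method on the remaining blocks. We split its squared error into an active part and an exited part:
$$d_r=\|P_{r-1}(\Theta^r-\Theta^\star)\|^2,\qquad e_r=\|(I-P_{r-1})(\Theta^r-\Theta^\star)\|^2 .$$

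**Proposition 1 (Acceleration Under Exits).** *Under Assumption 2, for all lifetimes and all $r\ge1$, the iterates (2) satisfy*
$$F(\Theta^r)-F^\star\le\frac{9LD^2}{r^2}+\frac92Le_r,\qquad d_r\le3D^2+r^2e_r .$$

*Proof.* See Appendix B. ∎

We next turn to lower bounds. In the following two propositions, the random loss is drawn independently of the lifetimes. The conclusion holds for every fixed choice of lifetimes in which *at least one of the devices $1,\dots,m$ exits by round $r$*.

**Proposition 2 (A Hard Convex Loss).** *Let $1\le m\le\min\{N,r^2\}$. For every protocol, there is a random loss satisfying Assumption 2 such that, with probability at least $0.9$,*
$$F(\widehat\Theta)-F^\star\ge \frac{LD^2}{3840\,r^2}.$$

*Proof.* See Appendix C. ∎

**Proposition 3 (A Hard PL Loss).** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $1\le m\le\min\{N,2^r\}$. For every protocol, there is a random loss satisfying Assumptions 3 and 4 such that, with probability at least $0.9$,*
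$$F(\widehat\Theta)-F^\star\ge c\Delta e^{-Cr/\kappa}.$$

*Proof.* See Appendix D. ∎

Proposition 3 is the main step, since it lets one exit among exponentially many devices stop the training. The idea is as follows. Each device's gradient carries a secret direction. The loss asks the server to store all the secrets at magnifications $1,2,4,\dots$, and a feature map keeps each stored copy on a unit sphere. Each doubling therefore uses only a constant amount of the initial gap.

A missing secret initially causes a squared error of $1/m$. After $O(\log m)$ doublings, this error is constant. The loss is arranged so that only the exited device's gradient could tell the server how to correct it.

These results identify two training horizons:
$$R_{\rm cvx}=\min\{r:\ r^2q(r)\ge1\},\qquad R_{\rm ncvx}=\min\{r:\ 2^rq(r)\ge1\}.$$

**Theorem 1 (The Price of Device Exits).** *The following hold for every lifetime distribution.*

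*(a) If $R=R_{\rm cvx}$ and $Nq(R)\ge1$, then*
$$\frac{LD^2}{7680\,R^2}\le\mathcal E_{\rm cvx}\le\frac{256\,LD^2}{R^2}.$$

*(b) If $R=R_{\rm ncvx}$ and $Nq(R)\ge1$, then*
$$\frac{cL\Delta}{R}\le\mathcal E_{\rm ncvx}\le\frac{24L\Delta}{R},$$
*and, for all $\kappa\ge\kappa_0$,*
$$c\Delta e^{-CR/\kappa}\le\mathcal E_{\rm PL}\le9\Delta e^{-R/(4\kappa)}.$$

*The upper bounds hold for every $N$. They are attained by caching protocols with one local gradient per round.*

*Proof.* See Appendix E. ∎

The condition $Nq(R)\ge1$ says that at least one exit is expected within the horizon.

**Remark 1.** The lower bounds are proved with the lifetimes fixed, so they hold even if the protocol knows them in advance. They also hold with perfect links. Thus server placement, transmit power, and additional local iterations cannot improve the worst-case orders unless they change the lifetime distribution itself.

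**Remark 2.** As in [8]–[11], these are high-dimensional oracle bounds. Any loss has VFL form with identity embeddings and a suitable fusion model, and Definition 1 accesses that model through values and gradients. The lower bounds do not apply to protocols that inspect its formula. The upper bounds assume exact gradients and no late entries.

## V. Evaluation for Common Exit Models

Table I evaluates Theorem 1 for three models. The first has exit probability $p\le1/2$ per round, for which $N\ge1/p$ suffices. The second has $q(r)=1-e^{-(r/\lambda)^k}$, with $k$ fixed, $\lambda$ large, and $N$ as in the theorem. In the third, exactly one uniformly chosen device out of $N\ge2$ exits, in round 1. Appendix E also covers this case, with $q(r)=1/N$ for $r\ge1$.

**Table I. Minimax errors, up to constant factors.**

| Exit model | $\mathcal E_{\rm cvx}/(LD^2)$ | $\mathcal E_{\rm PL}/\Delta$ | $\mathcal E_{\rm ncvx}/(L\Delta)$ |
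|---|---|---|---|
| Probability $p$ per round | $p^{2/3}$ | $p^{\Theta(1/\kappa)}$ | $1/\log(1/p)$ |
| Weibull, scale $\lambda$, shape $k$ | $\lambda^{-2k/(k+2)}$ | $\lambda^{-\Theta(k/\kappa)}$ | $1/(k\log\lambda)$ |
| One random exit | $1/N$ | $N^{-\Theta(1/\kappa)}$ | $1/\log N$ |

An $(L/\kappa)$-strongly convex loss satisfies $L\|\Theta^\star\|^2\le2\kappa\Delta$. In the first model, its excess loss is therefore $O(\kappa p^{2/3}\Delta)$. For PL losses with the same $\kappa$, an excess loss of $\epsilon\Delta$ requires $p\le\epsilon^{c\kappa}$ when $\epsilon$ is small. Gradient descent has the same linear rate, up to constants, on the two classes in an ideal network. Their reliability requirements nevertheless differ exponentially in $\kappa$.

## VI. Conclusion

We have characterized the worst-case gap between VFL with random permanent exits and VFL in an ideal network. Training is useful until the probability of having exited reaches $1/r^2$ for convex losses, but only until it reaches $2^{-r}$ for nonconvex and PL losses. Caching attains the optimal horizon in each case.

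The third derivatives of our hard loss grow with the number of devices. Whether a Lipschitz Hessian restores a polynomial horizon remains open.

## Appendix A: Proof of Lemma 1

Let $\bar g_r=\nabla F(\bar\Theta^r)$. Each ideal step decreases $F$ by at least $\|\bar g_r\|^2/(2L)$, so
$$\sum_r\|\bar g_r\|^2\le2L\Delta.\tag{3}$$
Subtracting the two recursions and using smoothness gives
$$\|\Theta^{r+1}-\bar\Theta^{r+1}\|\le2\|\Theta^r-\bar\Theta^r\|+L^{-1}\|(I-P_r)\bar g_r\| .$$
We unroll this inequality and apply Cauchy–Schwarz:
$$\|\Theta^{T+1}-\bar\Theta^{T+1}\|^2\le\frac{4^T}{3L^2}\sum_{r\le T}\|(I-P_r)\bar g_r\|^2 .$$
Since $\bar g_r$ is deterministic, the $r$-th summand has expectation at most $q(T)\|\bar g_r\|^2$. The result follows from (3). ∎

## Appendix B: Proof of Proposition 1

Fix $T\ge1$, and define
$$u=P_{T-1}\Theta^\star+(I-P_{T-1})\Theta^T,\qquad A_r=\frac{r(r+1)}{8L},$$
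$$V_r=A_r\big(F(\Theta^r)-F(u)\big)+\tfrac12\|P_r(z^r-u)\|^2 .$$

Let $r<T$ and $a=A_{r+1}-A_r=(r+1)/(4L)$, so that $a^2\le A_r/L$. Outside the range of $P_r$, the vectors $\Theta^r$, $\Theta^{r+1}$, and $u$ agree. Hence (2) gives
$$A_r(\Theta^{r+1}-\Theta^r)+a(\Theta^{r+1}-u)=P_r\big[a(z^r-u)-A_rg_r/L\big].\tag{4}$$
Convexity and smoothness [8, Theorem 2.1.5] give
$$
\begin{aligned}
F(\Theta^{r+1})-F(\Theta^r)&\le\langle g_{r+1},\Theta^{r+1}-\Theta^r\rangle-\tfrac1{2L}\|g_{r+1}-g_r\|^2,\\
F(\Theta^{r+1})-F(u)&\le\langle g_{r+1},\Theta^{r+1}-u\rangle .
\end{aligned}
$$
Add these with weights $A_r$ and $a$, and write $g=P_rg_{r+1}$. Then
$$
\begin{aligned}
&A_{r+1}\big(F(\Theta^{r+1})-F(u)\big)-A_r\big(F(\Theta^r)-F(u)\big)\\
&\overset{(a)}\le a\langle g,z^r-u\rangle-\tfrac{A_r}L\langle g,P_rg_r\rangle-\tfrac{A_r}{2L}\|g-P_rg_r\|^2\\
&\overset{(b)}\le a\langle g,z^r-u\rangle-\tfrac{a^2}2\|g\|^2\\
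&=\tfrac12\|P_r(z^r-u)\|^2-\tfrac12\|P_r(z^r-ag_{r+1}-u)\|^2 ,
\end{aligned}
$$
where (a) uses (4), and (b) expands the square and uses $a^2\le A_r/L$. The last norm is at least $\|P_{r+1}(z^{r+1}-u)\|$. Therefore $V_{r+1}\le V_r$.

Since $\|u-\Theta^\star\|^2=e_T$ and $F(0)-F^\star\le LD^2/2$, we have
$$V_T\le V_1\le\tfrac18D^2+\tfrac12\|u\|^2\le\tfrac98D^2+e_T,\qquad F(u)-F^\star\le\tfrac L2e_T .$$
These inequalities prove the first claim at $r=T$. As $P_Tu=P_T\Theta^\star$ and $F(\Theta^T)\ge F^\star$, they also give
$$\|P_T(z^T-\Theta^\star)\|^2\le\tfrac94D^2+\Big(2+\tfrac{T(T+1)}8\Big)e_T.\tag{5}$$

A gradient step is nonexpansive for smooth convex losses, so $\|\Theta^r-g_r/L-\Theta^\star\|^2\le d_r+e_r$. Combining this with (2), (5), and convexity of the squared norm yields
$$d_{r+1}\le\frac r{r+2}d_r+\frac2{r+2}\Big[\tfrac94D^2+\Big(2+\tfrac r2+\tfrac{r(r+1)}8\Big)e_r\Big].$$
The bracket is at most $3D^2+(r+1)^2e_r$. Since $d_1\le D^2$ and $e_r$ is nondecreasing, the second claim follows by induction. ∎

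## Appendix C: Proof of Proposition 2

### A. Hidden Directions

Both hard losses use independent, uniformly random unit vectors in $\mathbb R^d$, which we call *secrets*. A secret $s$ enters the loss only through products $\langle s,V(\Theta)\rangle$, where each $V$ is a known map. The numbers of secrets and products do not depend on $d$.

A query by party $n$ *exposes* $s$ if the loss has nonzero derivative with respect to some product $\langle s,V\rangle$ whose map $V$ depends on block $n$. By the chain rule, the answer to any other query depends on $s$ only through the values of its products. We count published models and the output as queries that expose nothing.

**Lemma 2.** *Fix $\vartheta>0$ and a protocol. If $d$ is large enough, then for any fixed lifetimes the following holds with probability at least $0.9$. For every secret $s$, all of its products satisfy $|\langle s,V\rangle|\le\vartheta\|V\|$ at every query up to and including the first that exposes $s$.*

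*Proof.* Condition on the protocol's randomness and on all other secrets. Until $s$ is exposed, the run is determined by the products of $s$ with at most $Q'$ vectors, where $Q'$ does not depend on $d$. Each of these vectors is a function of the earlier products.

Orthonormalize the vectors in order, and pad the list to length $Q'$. By rotational invariance, the coordinates of $s$ along this list have the same joint law as its first $Q'$ coordinates. The squared projection of $s$ onto their span thus has mean $Q'/d$. Markov's inequality and a union bound over the secrets complete the proof. ∎

### B. The Convex Loss

Each variable $\xi$ below is the product of its own secret with its own $d$-dimensional part of $\Theta$.

- The variables $\xi_1,\dots,\xi_{4r}$ form a path. Even indices belong to the server, and odd indices belong to device 1. We set $\xi_0=1$.
- Let $\mathcal J$ be the set of the $r$ even integers in $(2r,4r]$. For $j\in\mathcal J$ and $1\le n\le m$, the variable $\xi_{j,n}$ belongs to device $n$.

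With $\delta=1/(16r)$ and $U(t)=\frac12(|t|-\delta)_+^2$, define
$$F=\sum_{j=1}^{4r}U(\xi_{j-1}-\xi_j)+\sum_{j\in\mathcal J}\sum_{n=1}^mU\big(\xi_j/\sqrt m-\xi_{j,n}\big).$$
This loss is convex and $6$-smooth. It vanishes when $\xi_j=1$ and $\xi_{j,n}=1/\sqrt m$, so we may take $D^2=5r$. Rescaling gives any other $L$ and $D$.

Apply Lemma 2 with $\vartheta=\delta/(2Q)$. Each variable then has magnitude at most $\delta/2$ up to and including its first exposure. Call two variables adjacent if they appear in the same term of $F$.

A first exposure requires an adjacent variable of magnitude greater than $\delta/2$. Unless that neighbor is $\xi_0$, it lies in a different block and has its published value. It was therefore exposed in an earlier round. By induction, a variable at distance $i$ from $\xi_0$ is not exposed before round $i$.

Suppose that device $n\le m$ exits by round $r$. Its variables $\xi_{j,n}$ are then never exposed, so $|\xi_{j,n}|\le\delta/2$ at the output. There are two cases:

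- If $\xi_j\le1/2$ for some $j\in\mathcal J$, then Jensen's inequality gives $F\ge jU(1/(2j))\ge1/(32j)\ge1/(128r)$.
- Otherwise, $\sqrt m\le r$ gives $F\ge rU(1/(2r)-\delta/2)\ge1/(32r)$.

Since $F^\star=0$ and $LD^2=30r$, the proposition follows. ∎

## Appendix D: Proof of Proposition 3

All constants in this appendix, including those in $O(\cdot)$, are independent of $r$, $m$, $d$, and $\kappa$.

### A. A Function on the Plane

We first modify the function $(\alpha-1)^2+\beta^2$ so that its gradient at the origin points along $\beta$, without creating a critical point.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, even, and nonincreasing on $[0,\infty)$. We require $\zeta=1$ on $[-\frac12,\frac12]$, $\zeta=0$ outside $[-1,1]$, and $|\zeta'|\le3$. With $\varepsilon=1/30$, set
$$\gamma(\alpha,\beta)=2\alpha\,\zeta(\alpha/\varepsilon^4)\,\zeta(\beta/\varepsilon^2)+\varepsilon\beta\,\zeta(4\alpha)\,\zeta(\beta).$$
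This function is supported in the rectangle $|\alpha|\le1/4$, $|\beta|\le1$. It satisfies $|\gamma|\le\frac1{10}((\alpha-1)^2+\beta^2)$, and
$$\gamma(\alpha,\beta)=2\alpha+\varepsilon\beta\qquad\text{when }|\alpha|,|\beta|\le\varepsilon^4/2.\tag{6}$$

For $\sigma\in[0,1]$, let $G_\sigma=(\alpha-1)^2+\beta^2+\sigma\gamma$. Let $B$ be the box $|\alpha|\le\varepsilon^4$, $|\beta|\le\varepsilon^2$. On the rectangle,
$$\partial_\alpha G_\sigma\le-\tfrac32+12\varepsilon+2\sigma\mathbf 1_B .$$
This is negative unless $\sigma>1/2$ and $(\alpha,\beta)\in B$. In that case,
$$\partial_\beta G_\sigma\ge-2\varepsilon^2+\tfrac12(\varepsilon-6\varepsilon^2)>0 .$$
So $\nabla G_\sigma$ does not vanish on the rectangle. By compactness, $\|\nabla G_\sigma\|\ge c\|(\alpha-1,\beta)\|$ on the whole plane, uniformly in $\sigma$.

Now let $s=(s_1,\dots,s_m)$ consist of secrets, and let $\lambda\in(0,1]$. For $v,x\in(\mathbb R^d)^m$, define
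$$\alpha_n=\frac{\langle s_n,v_n\rangle}\lambda,\quad\beta_n=\frac{\langle s_n,x_n\rangle}\lambda,\quad w=(v-\lambda s,\,x),\quad\Gamma(v,x)=\lambda^2\sum_{n=1}^m\gamma(\alpha_n,\beta_n).$$
The summands of $\Gamma$ depend on mutually orthogonal planes. Summing the planar estimates gives, for all $\sigma\in[0,1]$,
$$|\Gamma|\le\tfrac1{10}\|w\|^2,\quad\|\nabla\Gamma\|\le C\|w\|,\quad\|\nabla^2\Gamma\|\le C,\quad\|2w+\sigma\nabla\Gamma\|\ge c\|w\|.\tag{7}$$

### B. Storing a Long Vector on the Unit Sphere

Let $\omega\in\mathbb R^{md}$ have independent entries, equal to $0$ with probability $1/2$ and to $\pm\sqrt2$ with probability $1/4$ each. Let $\mathcal H$ be the finite-dimensional space of complex functions of $\omega$, with the real inner product $\operatorname{Re}\mathbb E[f\bar g]$. Define
$$\varphi(v)=e^{i\langle\omega,v\rangle}\in\mathcal H .$$
Then $\|\varphi(v)\|=1$, and $D\varphi(v)$ is an isometry. The second and third derivatives of $\varphi$ have norm at most $C$, by the Hölder and Khintchine inequalities.

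The map $\varphi$ is periodic, with fundamental cube $\Omega=[-\pi/\sqrt2,\pi/\sqrt2)^{md}$. For $v-v'\in\Omega$,
$$\langle\varphi(v),\varphi(v')\rangle=\prod_{l=1}^{md}\cos^2\frac{v_l-v_l'}{\sqrt2}\le e^{-\|v-v'\|^2/2}.\tag{8}$$

**Lemma 3.** *There is an absolute $\delta_0>0$ with the following property. Every $h$ at distance less than $\delta_0$ from the image of $\varphi$ has a unique nearest point $\varphi(v(h))$ in that image, with $v(h)\in\Omega$. If $\|v_0\|_\infty\le1$, then $v(\cdot)$ is smooth on the ball $\|h-\varphi(v_0)\|<\delta_0$. On this ball, its first two derivatives are bounded by $C$, and*
$$Dv(h)=J^\top+O(\|\nu\|),\qquad J=D\varphi(v(h)),\quad\nu=h-\varphi(v(h)).$$

*Proof.* Suppose that $\|h-\varphi(v_0)\|<\delta_0$. A nearest point exists by periodicity, and it lies within $2\delta_0$ of $\varphi(v_0)$. For small $\delta_0$, (8) shows that it equals $\varphi(v)$ for some $v$ with $\|v-v_0\|<3\delta_0$.

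On this ball, the Hessian of $\frac12\|h-\varphi(v)\|^2$ is $I-\langle h-\varphi(v),D^2\varphi(v)\rangle\succeq I/2$. The nearest point is therefore unique, and (8) makes its representative in $\Omega$ unique. If $\|v_0\|_\infty\le1$, the ball lies inside $\Omega$.

The implicit function theorem, applied to $J^\top\nu=0$, gives
$$Dv(h)=\big(I-\langle\nu,D^2\varphi\rangle\big)^{-1}J^\top .$$
Differentiating once more bounds $D^2v$. ∎

### C. Wells

A *well* consists of a unit vector $t$ and a function $E$ with values in $[0,\infty]$. With $\rho=\|y-t\|$ and a small absolute constant $\delta\le\min\{\delta_0,1/2\}$, we require:

- **(W1)** $\rho^2\le3E(y)$ for all $y$.
- **(W2)** On the ball $\rho<\delta$, the function $E$ is smooth, $E\le2\rho^2$, and $\|\nabla^2E\|\le C$.
- **(W3)** On that ball, $\|y-t+A\nabla E(y)\|\ge c(1+A)\rho$ for all $A\ge0$.

Letting $A\to\infty$ in (W3) gives $\|\nabla E\|\ge c\rho$. The *plain well* $E(y)=\|y-t\|^2$ has all three properties.

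The *locked well at scale $\lambda$* has variable $y=(h,x)\in\mathcal H\times(\mathbb R^d)^m$ and target $t=(\varphi(\lambda s),0)$. We set $E=\infty$ where $v(h)$ is undefined. Elsewhere, with $v=v(h)$,
$$
\begin{aligned}
E&=\|\nu\|^2+\|w\|^2+\Gamma(v,x)\\
&=\|\nu\|^2+\|v\|^2+\|x\|^2+\lambda^2\sum_{n=1}^m\big(1-2\alpha_n+\gamma(\alpha_n,\beta_n)\big).
\end{aligned}\tag{9}
$$

We check that this is a well. Since $\varphi$ is $1$-Lipschitz, $\rho\le\|\nu\|+\|w\|$. Together with (7), this gives (W1).

On the ball $\rho<\delta$, Lemma 3 gives $\|\nu\|+\|w\|=O(\rho)$, and with (7) it bounds $\nabla^2E$. Let $\hat J=\operatorname{diag}(J,I)$. This is an isometry whose range is orthogonal to $(\nu,0)$. Taylor's formula and $\nabla_h\|\nu\|^2=2\nu$ give
$$y-t=(\nu,0)+\hat Jw+O(\rho^2),\qquad\nabla E=2(\nu,0)+\hat J(2w+\nabla\Gamma)+O(\rho^2).$$
The first identity implies $\|\nu\|^2+\|w\|^2=\rho^2+O(\rho^3)$, which completes (W2) for small $\delta$. With $\sigma=2A/(1+2A)$, the two identities give
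$$\frac{y-t+A\nabla E}{1+2A}=(\nu,0)+\tfrac12\hat J(2w+\sigma\nabla\Gamma)+O(\rho^2).$$
By (7) and orthogonality, (W3) follows for small $\delta$.

### D. The Loss

Fix $b\ge1$, and let $K=4r+\lceil b\rceil$. We use $K$ wells $(t_k,E_k)$ with separate variables $y_k$. For $k<K$, a map $T_k$ points from well $k$ to well $k+1$.

1. For $k\le r$, the well is plain, and $t_k$ is a new secret. The server owns $y_k$ if $r-k$ is even, and device 1 owns it otherwise. We set $T_k\equiv t_{k+1}$.
2. For $k=r+1$, the well is plain, with $t_k=s/\sqrt m$. Device $n$ owns the $n$-th component of $y_k$. We set $T_k(y)=(\varphi(y),0)$.
3. For $k\ge r+2$, the well is locked at scale $\lambda_k=\min\{1,2^{k-r-2}/\sqrt m\}$, always with the same secrets $s$. The server owns $h$, and device $n$ owns $x_n$. We set $T_k(h,x)=\big(\varphi(\lambda_{k+1}v(h)/\lambda_k),0\big)$.

On the $\delta$-ball around $t_k$, each $T_k$ has unit norm and bounded first and second derivatives. Moreover, $T_k(t_k)=t_{k+1}$. Since $m\le2^r$, we have $\lambda_k=1$ for all $k\ge4r$.

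Let $\bar E=\delta^2/4$. We will choose a small constant $\eta<\bar E/4$ and then a large constant $M$. Fix three smooth cutoffs:

- $\psi$ is nonincreasing, equal to $1$ on $[0,\eta]$, and equal to $0$ on $[2\eta,\infty]$.
- $\chi$ is nondecreasing, with $\chi(E)=ME$ on $[0,\bar E/2]$. It equals a constant $\chi_\infty$ on $[\bar E,\infty]$.
- $\Pi$ is a radial, $1$-Lipschitz map that is the identity on the ball of radius $2$. It satisfies $\|\Pi\|\le3$ and $\|D^2\Pi\|\le C$.

Write $\psi_k=\psi(E_k(y_k))$, with $\psi_0=1$ and $T_0=t_1$. Define
$$f_k=\tfrac12\|y_k\|^2+\tfrac12-\psi_{k-1}\langle\Pi(y_k),T_{k-1}(y_{k-1})\rangle+\psi_{k-1}\chi(E_k)+(1-\psi_{k-1})\chi_\infty .$$
Let $a_k=e^{-k/b}$. The model and the loss are
$$\Theta=(a_1y_1,\dots,a_Ky_K),\qquad F(\Theta)=\sum_{k=1}^Ka_k^2f_k .$$

By (W1), the set $\{E_k\le\bar E\}$ lies strictly inside the $\delta$-ball around $t_k$. Hence each $f_k$ is smooth everywhere, with Hessian bounded by $C$. Each variable appears in at most two terms, and $a_k\le a_{k-1}$. It follows that $F$ is $C$-smooth.

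Also, $f_k\ge\frac12(\|y_k\|-1)^2+\chi(E_k)\ge0$, and every $f_k$ vanishes at $y=t$. Using $\sum_{i\ge0}e^{-2i/b}\le2b$, we obtain
$$F^\star=0,\qquad F(0)\le Cb,\qquad f_k\ge\chi_\infty\ \text{ whenever }E_k>\bar E.\tag{10}$$

### E. The PL Inequality

Write the gradient of $F$ in the variable $a_ky_k$ as $a_kg_k$. Then
$$g_k=\nabla_{y_k}f_k+e^{-2/b}\nabla_{y_k}f_{k+1},\qquad\|\nabla F\|^2=\sum_ka_k^2\|g_k\|^2,$$
where $f_{K+1}=0$. Let $\rho_k=\|y_k-t_k\|$, with $\rho_0=\rho_{K+1}=0$.

Let $j$ be the first index with $E_j>\eta$. If there is none, set $j=K+1$ and $a_j=0$.

**Step 1: if $j\le K$, then $\|g_j\|\ge c$.** We have $\psi_{j-1}=1$ and $\|T_{j-1}-t_j\|\le C\sqrt\eta$.

Suppose first that $E_j>\bar E/2$. Then $f_{j+1}$ is locally independent of $y_j$, and (W2) gives $\rho_j\ge\delta/4$. If $\|y_j\|>2$, then
$$\|g_j\|=\|y_j-D\Pi^\top T_{j-1}\|\ge1 .$$
Otherwise, $g_j=y_j-T_{j-1}+\chi'(E_j)\nabla E_j$, where the last term is absent outside the $\delta$-ball. By (W3), $\|g_j\|\ge c\delta-C\sqrt\eta$. The constants here do not depend on $M$. We fix $\eta$ so that this bound is positive.

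Suppose next that $\eta<E_j\le\bar E/2$. Since $\psi'\le0$ and $\chi\le\chi_\infty$, the terms containing $\chi$ or $\chi_\infty$ contribute $A\nabla E_j$ to $g_j$, for some $A\ge M$. The remaining terms are bounded by a constant that depends on $\eta$ but not on $M$. As $\|\nabla E_j\|\ge c\rho_j\ge c\sqrt{\eta/2}$, a large $M$ gives $\|g_j\|\ge1$.

In every case, therefore,
$$a_j^2\le C\|\nabla F\|^2.\tag{11}$$

**Step 2: the indices $k<j$.** Here $\psi_{k-1}=\psi_k=1$ and $\psi'(E_k)=0$. Since $T_k$ has unit norm, $DT_k^\top T_k=0$. Thus
$$g_k=M\nabla E_k+(y_k-T_{k-1})-e^{-2/b}DT_k^\top\big(\Pi(y_{k+1})-T_k\big),$$
with the last term omitted if $k=K$. With constants independent of $M$, this gives
$$cM\rho_k\le\|g_k\|+C\big(\rho_{k-1}+\rho_k+\min\{\rho_{k+1},4\}\big).$$
Multiply by $a_k$ and take the Euclidean norm over $k<j$. Consecutive weights differ by a factor of at most $e$. For large $M$, the terms $\rho_k$ with $k<j$ on the right are absorbed on the left. Hence
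$$\sum_{k<j}a_k^2\rho_k^2\le C\|\nabla F\|^2+Ca_j^2.\tag{12}$$
For these indices, $f_k=\frac12\|y_k-T_{k-1}\|^2+ME_k\le C(\rho_k^2+\rho_{k-1}^2)$.

**Step 3: the indices $k\ge j$.** Now that $\eta$ and $M$ are fixed, $g_k=y_k+O(1)$ everywhere. Therefore
$$f_k\le\tfrac12\|y_k\|^2+C\le\|g_k\|^2+C .$$
Summing the bounds of Steps 2 and 3, and using (11) and (12), gives
$$F\le C\|\nabla F\|^2+Cb\,a_j^2\le Cb\,\|\nabla F\|^2.\tag{13}$$

### F. What a Protocol Can Learn

By (9) and the definition of the maps $T_k$, the loss has the form required by Lemma 2. In particular, $s_n$ enters only through its products with device $n$'s part of $y_{r+1}$, and with the vectors $v_n$ and $x_n$ of the locked wells. Where $v(h)$ is undefined, we take the corresponding product to be zero.

Apply Lemma 2 with $\vartheta=\varepsilon^4/(8\sqrt m)$, and work on its event. Call a secret *hidden* at a query if no earlier query exposed it. We use two facts.

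- **(H1)** If all secrets of a plain well are hidden, then $E_k\ge1-\vartheta^2>\bar E$.
- **(H2)** Suppose that a locked well has $E_k\le\bar E$. Then $\|w\|^2<1/2$, so $\|v_n\|,\|x_n\|\le2$. Every hidden $s_n$ thus has $|\alpha_n|,|\beta_n|\le\varepsilon^4/4$. Each such $n$ contributes at least $\lambda_k^2/2$ to $\|w\|^2$. Consequently, fewer than $\lambda_k^{-2}$ of the secrets $s_n$ are hidden.

Consider the first exposure of $t_k$, where $k\le r$. By (H1), $E_k>\bar E$ at that query, so the exposure requires $\psi_{k-1}>0$. If $k\ge2$, then $y_{k-1}$ belongs to another party and has its published value. By (H1), $t_{k-1}$ was exposed in an earlier round. It follows that $t_k$ is not exposed before round $k$.

Next consider the first exposure of any $s_n$. Since $\lambda_k^{-2}\le m$, (H1) and (H2) give $E_k>\bar E$ for all $k>r$ at that query. The exposure must therefore come from a device's query with $\psi_r>0$. The server owns $y_r$, so $t_r$ was exposed in an earlier round. Hence no $s_n$ is exposed before round $r+1$.

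Now suppose that device $n\le m$ exits by round $r$. Only a server query could later expose $s_n$, and only through the product $\alpha_n$ of a locked well with $E_k\le\bar E$. At a first exposure, (H2) and (6) would give
$$\partial_\alpha\big(1-2\alpha+\gamma\big)(\alpha_n,\beta_n)=0 .$$
By (9), the derivative of the loss with respect to that product would then vanish. Thus $s_n$ is never exposed.

At the output, (H2) now gives $E_k>\bar E$ whenever $\lambda_k=1$. By (10),
$$F(\widehat\Theta)\ge\chi_\infty\sum_{k=4r}^Ka_k^2\ge cb\,e^{-8r/b}.\tag{14}$$

### G. Scaling

The loss is $C$-smooth and satisfies (13). Its condition number is therefore at most $\kappa_0b$, for an absolute constant $\kappa_0\ge1$. Choose $b=\kappa/\kappa_0$.

Multiply $F$ by $\Delta/(Cb)$, with $C$ as in (10), and rescale its argument so that the smoothness bound becomes $L$. These operations preserve the condition number. Assumptions 1, 3, and 4 then hold, and (14) becomes the claimed bound. ∎

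## Appendix E: Proof of Theorem 1

### A. Lower Bounds

Let $r=R$ and $m=\lceil1/q(R)\rceil$. Then $m\le N$. By the definitions of the horizons, $m\le R^2$ in part (a) and $m\le2^R$ in part (b).

One of the first $m$ devices exits by round $R$ with probability at least $1-1/e$. Since $0.9(1-1/e)>1/2$, the expected excess loss is at least half of the bound in Proposition 2 or 3. This holds on average over the random loss, and hence for some fixed loss. The bounds on $\mathcal E_{\rm cvx}$ and $\mathcal E_{\rm PL}$ follow.

For $\mathcal E_{\rm ncvx}$, take the PL loss with $\kappa=\kappa_0R$. Assumption 4 gives
$$\mathbb E\|\nabla F(\widehat\Theta)\|^2\ge\frac{2L}{\kappa_0R}\,c\Delta e^{-C/\kappa_0}.$$

### B. Convex Upper Bound

Run (2) and output $\Theta^T$, where $T=\lceil R/4\rceil$. If $T\ge2$, then $T\le(R-1)/2$, so
$$q(T-1)\le q(R-1)<(R-1)^{-2}\le1/(4T^2).$$
The bound $q(T-1)\le1/(4T^2)$ also holds for $T=1$, since $q(0)=0$.

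Let $h_r$ be the probability that an active device exits in round $r$, conditional on the past. Then
$$\sum_{r<T}h_r\le\frac{q(T-1)}{1-q(T-1)}\le\frac1{3T^2}.$$
The model $\Theta^r$ is determined before the exits of round $r$, so $\mathbb E[e_{r+1}-e_r]\le h_r\mathbb Ed_r$. Since $e_1=0$ and $e_r$ is nondecreasing, Proposition 1 gives
$$\mathbb Ee_T\le\frac{3D^2+T^2\,\mathbb Ee_T}{3T^2}.$$
Thus $\mathbb Ee_T\le3D^2/(2T^2)$. Applying Proposition 1 again yields
$$\mathbb EF(\Theta^T)-F^\star\le\frac{16LD^2}{T^2}\le\frac{256LD^2}{R^2}.$$

### C. Nonconvex Upper Bounds

Run (1) with $T=\lfloor(R-1)/4\rfloor$. Then $T+1\ge R/4$ and $q(T)\le q(R-1)\le16^{-T}$. By Lemma 1,
$$\mathbb E\|\Theta^r-\bar\Theta^r\|^2\le4^{-T}\Delta/L\qquad(r\le T+1).\tag{15}$$

For general losses, stop at a uniformly random $r\in\{1,\dots,T+1\}$ and output $\Theta^r$. Smoothness, (3), and (15) give
$$\mathbb E\|\nabla F(\Theta^r)\|^2\le\frac{4L\Delta}{T+1}+2L\Delta\,4^{-T}\le\frac{24L\Delta}R .$$

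For PL losses, output $\Theta^{T+1}$. Each ideal step multiplies $F-F^\star$ by at most $1-1/\kappa$. Smoothness also gives
$$F(\Theta)-F^\star\le2\big(F(\bar\Theta)-F^\star\big)+L\|\Theta-\bar\Theta\|^2 .$$
Together with (15), this yields
$$\mathbb EF(\Theta^{T+1})-F^\star\le2\Delta e^{-T/\kappa}+4^{-T}\Delta\le9\Delta e^{-R/(4\kappa)},$$
which completes the proof. ∎
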